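# Critical covariance exponents for asymptotic normality of the $L_1$-norm kernel estimator of conditional median under association

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_i,Y_i\}$ be a stationary, positively or negatively associated process in $\mathbf R^d\times\mathbf R$. Assuming local smoothness and no clustering of design points, we prove that the suitably centred $L_1$-norm kernel estimator of a conditional quantile is asymptotically normal under one condition linking the bandwidth with the covariances. The condition holds for every bandwidth with $h_n\to0$ and $nh_n^d\to\infty$ if the design, cross and response covariances decay with exponents larger than $2+2/d$, $2+1/d$ and $2$, respectively. For the median with the uniform kernel and power bandwidths, associated counterexamples show that none of these exponents can be lowered. For this estimator and any such bandwidth sequence, the condition is also necessary over the class defined by the covariance bounds, provided the cross bound is dominated by the geometric mean of the other two.

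*AMS subject classification:* primary 62G07; secondary 60F05

*Keywords:* Associated processes; Asymptotic normality; Conditional median; $L_1$-norm kernel; Critical exponent

## 1. Introduction

Regression quantiles, which go back to Koenker and Bassett [12], describe the effect of covariates on a response and are insensitive to outliers. Let $Z_i=(X_i,Y_i)$, $i\in\mathbf Z$, be strictly stationary with values in $\mathbf R^d\times\mathbf R$, and let $F(y|x)$ be the conditional distribution function of $Y_0$ given $X_0=x$. Fix $x_0$ and $0<\tau<1$, and put $\theta=\inf\{y:F(y|x_0)\ge\tau\}$. We study
$$\theta_n=\inf\Big\{y:\sum_{i=1}^nK_n(X_i)\{I(Y_i\le y)-\tau\}\ge0\Big\},\qquad K_n(x)=K\Big(\frac{x-x_0}{h_n}\Big),\tag{1.1}$$
with $\theta_n=0$ if all the weights vanish. The kernel $K\ge0$ is Lipschitz on the closed unit ball, vanishes outside it, and has positive integral. For $\tau=1/2$ and the uniform kernel $K(x)=I(\|x\|\le1)$, this is the $L_1$-norm kernel estimator of the conditional median. Zhou and Liang [17] proved its asymptotic normality under $\alpha$-mixing, and Lin and Li [14] under association.

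**Definition** ([9,10]). A family of real random variables is *positively associated* if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. It is *negatively associated* if this covariance is nonpositive whenever the two functions depend on disjoint subfamilies. For $\{Z_i\}$ these notions refer to the family of all coordinates.

Suppose that the $X$–$X$, $X$–$Y$ and $Y$–$Y$ covariances at lag $k$ are of orders $k^{-a_1}$, $k^{-a_2}$ and $k^{-a_3}$. The theorem of [14] assumes $nh_n^{d+2}\to0$ and a blocking condition. Together these force $a_1>d+5$, $a_2>d+4$ and $a_3>d+3$, and larger exponents are needed for smaller bandwidths.

Related limit theorems under association or quasi-association concern local polynomial fitting [15], local linear M-estimation [4] and conditional distribution functions [6]. Bardet et al. [1] treat Lipschitz kernel density estimators on the line under $\lambda$-weak dependence, with decay exponent above $5$ and a bandwidth restriction. Douge [8] gives a Bahadur representation for unconditional quantiles of associated sequences when the exponent exceeds $(5+\sqrt{17})/2$. These are sufficient conditions. We are not aware of a published necessary condition on the covariances for (1.1).

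Under local smoothness and a no-clustering assumption, we show that
$$a_1>2+2/d,\qquad a_2>2+1/d,\qquad a_3>2\tag{1.2}$$
is enough whenever $h_n\to0$ and $nh_n^d\to\infty$. Without undersmoothing, the estimator is centred at the smoothed quantile. For the median with the uniform kernel and $h_n=n^{-\alpha}$, each exponent in (1.2) is best possible, however large the other two are. The borderline $a_2=2+1/d$ is left undecided.

There are two technical difficulties. First, the summands in (1.1) jump both at the boundary of the window and at the quantile. The usual covariance bound for indicators involves a cube root [16]; see Demichev [7] for the question of optimal bounds of this kind. We instead cut the summand into dyadic layers and show that different layers are almost orthogonal. The smooth part is handled by the dependent Lindeberg method of [1,5]. Second, a counterexample must place its dependence in very small sets, which tends to destroy association. We restore association by moving some observations to two remote cubes.

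Section 2 states the results. Section 3 contains the lemmas, and Sections 4 and 5 prove the two theorems. The letters $C$ and $c$ stand for positive constants that may vary, and $\Phi$ is the standard normal distribution function.

## 2. Assumptions and main results

Write $h=h_n$, $N=nh^d$, $\delta=N^{-1/2}$ and $B_n=\{x:\|x-x_0\|\le h\}$. For $k\ge1$ let
$$r_1(k)=\sum_{p,q=1}^d|\mathrm{Cov}(X_{0p},X_{kq})|,\qquad r_3(k)=|\mathrm{Cov}(Y_0,Y_k)|,$$
$$r_2(k)=\sum_{p=1}^d\big\{|\mathrm{Cov}(X_{0p},Y_k)|+|\mathrm{Cov}(Y_0,X_{kp})|\big\}.$$

**A1.** (i) $h\to0$ and $N\to\infty$.

(ii) Near $x_0$, $X_0$ has a density $f$, which is continuous and positive at $x_0$. Moreover, $F(\cdot|x_0)$ has a derivative $g>0$ at $\theta$.

(iii) One of the following holds.

- (a) $\sup_y|F(y|x)-F(y|x_0)|\le C\|x-x_0\|$ near $x_0$, and $nh^{d+2}\to0$. In this case put $\bar\theta_n=\theta$.
- (b) $F(\theta|\cdot)$ is continuous at $x_0$, and $\partial F(y|x)/\partial y$ exists near $(x_0,\theta)$ and is continuous at that point. In this case $\bar\theta_n$ is the root in $y$ of $EK_n(X_0)\{F(y|X_0)-\tau\}=0$.

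**A2.** 
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\,h^{-d}\sum_{1\le k\le\eta h^{-d}}P(X_0\in B_n,\,X_k\in B_n)=0.$$

**A3.** (i) $\{Z_i\}$ is square integrable and positively or negatively associated.

(ii) There are nonincreasing sequences $\lambda_1,\lambda_2,\lambda_3\ge0$ with $\sum_{l=k}^{2k-1}r_\nu(l)\le k\lambda_\nu(k)$ for $k\ge1$ and $\nu=1,2,3$.

(iii) With $\omega(k)=\{h^{-2}\lambda_1(k)+h^{-1}\lambda_2(k)+\lambda_3(k)\}^{1/2}$,
$$\Omega_n:=\sum_{k=1}^n\min\{h^d,\omega(k)\}\to0.\tag{2.1}$$

**Remark 1** (Discussion of conditions).

(D1) In case (b), $h^{-d}EK_n(X_0)\{F(y|X_0)-\tau\}$ is nondecreasing in $y$ and is $o(1)$ at $\theta$. On a fixed neighbourhood of $\theta$ it is continuous, with slope bounded away from zero. Hence $\bar\theta_n$ is unique for large $n$ and tends to $\theta$.

(D2) A2 is an analogue of the condition $D'$ of extreme value theory [13]. It holds if the pairs $(X_0,X_k)$ have uniformly bounded densities near $(x_0,x_0)$. Finitely many lags may be exempt, provided their probabilities in A2 are $o(h^d)$.

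(D3) A3(ii) holds if $r_\nu\le\lambda_\nu$. It also holds with $\lambda_\nu(k)=k^{-1}\sum_{l\ge k}r_\nu(l)$.

**Example 1.** Suppose that
$$\lambda_1(k)=o(k^{-2-2/d}),\qquad\lambda_2(k)=o(k^{-2-1/d}),\qquad\sum_k\lambda_3(k)^{1/2}<\infty.$$
For fixed $\eta>0$, we have $\Omega_n\le\eta+\sum_{k>\eta h^{-d}}\omega(k)$. The last sum is at most $h^{-1}o(h)+h^{-1/2}o(h^{1/2})+o(1)$. So (2.1) holds for every bandwidth satisfying A1(i).

On the other hand, $\lambda_1(k)=k^{-2-2/d}$ or $\lambda_3(k)=k^{-2}$ gives $\omega(k)\ge h^d$ for $k\le h^{-d}$. Then (2.1) fails for every such bandwidth.

**Example 2.** Let $h=n^{-\alpha}$ with $0<\alpha<1/d$, and let $\lambda_1,\lambda_2$ satisfy the conditions of Example 1. Since $\sum_{\eta h^{-d}<k\le n}(k\log k)^{-1}\to\log\frac1{\alpha d}$, condition (2.1) holds if $\lambda_3(k)=o((k\log k)^{-2})$ and fails if $\lambda_3(k)\asymp(k\log k)^{-2}$.

**Theorem 1.** *Under A1–A3,*
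$$(nh_n^d)^{1/2}(\theta_n-\bar\theta_n)\xrightarrow{d}N(0,\sigma^2),\qquad\sigma^2=\frac{\tau(1-\tau)\int K^2}{f(x_0)\,g^2\,(\int K)^2}.\tag{2.2}$$

**Remark 2.** Theorem 1 contains Theorem 1 of [14]. The smoothness, density and bandwidth assumptions made there imply A1, in case (a), and A2. Their summability conditions give $\lambda_\nu(k)=O(k^{-1-\delta_\nu})$ with $\delta_1>1+4/d$, $\delta_2>1+3/d$ and $\delta_3>1+2/d$, so Example 1 applies. Their blocking condition A3(iii) is not needed. We read their cross-covariance conditions as covering both signs of the lag, as their proof requires.

**Remark 3.** Moments can be dispensed with. Truncate each coordinate of $Z_i$ to the interval of radius $1$ around the corresponding coordinate of $(x_0,\theta)$. This preserves association, A1 and A2. For large $n$ it also preserves $\bar\theta_n$ and the events $\{\theta_n\le y\}$ with $|y-\theta|<1$. It therefore suffices to impose A3 on the truncated process.

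**Remark 4.** In case (b), suppose that $K$ is even, $f$ is differentiable at $x_0$, and $F(\theta|\cdot)$ is twice differentiable there, with gradient $\dot F$ and Hessian $\ddot F$. Expanding the equation for $\bar\theta_n$ gives $\bar\theta_n-\theta=-\mu h^2+o(h^2)$, where
$$\mu=\frac1{g\int K}\int K(u)\Big\{\frac12u^{\top}\ddot Fu+\frac{(u^{\top}\dot F)(u^{\top}\nabla f(x_0))}{f(x_0)}\Big\}du.$$
If $nh^{d+4}\to\Theta<\infty$, then $N^{1/2}(\theta_n-\theta)\xrightarrow{d}N(-\Theta^{1/2}\mu,\sigma^2)$. Unlike Remark 4 of [14], this needs no strengthening of the conditions in Example 1.

For the converse, take $x_0=0$, $\tau=1/2$ and the uniform kernel. Let $Q=[-\frac12,\frac12]^{d+1}$, and let $V_d$ be the volume of the unit ball. Call a stationary process *regular* if it has the following properties:

- it is bounded and positively associated;
- every pair $(Z_0,Z_k)$, $k\ge1$, has a density bounded by $4$;
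- on $[-\frac12,\frac12]^d\times\mathbf R$, the law of $Z_0$ is $p_0$ times Lebesgue measure on $Q$, for some $p_0>0$.

Given A1(i), a regular process satisfies the rest of A1 in case (b), as well as A2 and A3(i). It has $\bar\theta_n=\theta=0$ and $\sigma^2=1/(4p_0V_d)$.

**Theorem 2.** *Let $x_0=0$, $\tau=1/2$ and $K(x)=I(\|x\|\le1)$.*

(i) *Let $h_n$ satisfy A1(i), and let $\nu\in\{1,3\}$. Suppose that $\lambda_\nu\ge0$ is nonincreasing and that (2.1) fails when the other two sequences $\lambda$ are zero. Then (2.2) fails for some regular process with $r_\nu\le\lambda_\nu$ whose other two sequences $r$ vanish identically.*

(ii) *Let $h_n=n^{-\alpha}$ with $0<\alpha<1/d$, and let $A\ge3$. Then (2.2) fails for some regular process with*
$$r_1(k)+r_3(k)=O(k^{-A}),\qquad r_2(k)=O\big(k^{-2-1/d}(\log k)^{1+1/d}\big).$$

The two corollaries concern the estimator of Theorem 2.

**Corollary 1.** *Fix a bandwidth satisfying A1(i) and nonincreasing sequences with $\lambda_2^2\le C\lambda_1\lambda_3$; a common bound $\lambda_1=\lambda_2=\lambda_3$ is an example. Then (2.2) holds for all processes satisfying A1, A2 and A3(i), (ii) if and only if (2.1) holds.*

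Indeed, here $\omega\le C(h^{-1}\lambda_1^{1/2}+\lambda_3^{1/2})$. So if (2.1) fails, it fails for $\lambda_1$ alone or for $\lambda_3$ alone, and Theorem 2(i) applies.

**Corollary 2.** *Let $h_n=n^{-\alpha}$ with $0<\alpha<1/d$. Consider the processes satisfying A1, A2, A3(i) and $r_\nu(k)=O(k^{-a_\nu})$, $\nu=1,2,3$. Under (1.2), all of them satisfy (2.2). If $a_1\le2+2/d$, or $a_2<2+1/d$, or $a_3\le2$, then at least one does not.*

This follows from Example 1 and the two theorems.

**Remark 5.** For the cross covariances, a factor $(\log k)^{1+1/d}$ separates Example 1 from Theorem 2(ii). We do not close this gap.

## 3. Some useful lemmas

In Lemmas 1–5 we assume A1–A3 and take $n$ large. Lipschitz constants refer to the metric
$$\mathrm{dist}(z,z')=h^{-1}\|x-x'\|+|y-y'|.$$
Put $\rho(k)=h^{-2}r_1(k)+h^{-1}r_2(k)+r_3(k)$ and $\mathcal A_i=\{X_i\in B_n\}$.

The first lemma is the standard covariance inequality for associated variables (see [2], Chapter 1), written in this metric. It is the only use of association in Theorem 1.

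**Lemma 1.** *Let $I$ be finite and $l\notin I$. Let the real function $H$ be $L$-Lipschitz in each of its arguments $z_i$, $i\in I$, and let $H'$ be $L'$-Lipschitz. Then*
$$|\mathrm{Cov}(H(Z_i,i\in I),H'(Z_l))|\le LL'\sum_{i\in I}\rho(|i-l|).$$

**Lemma 2.** *There are an integer $m=o(h^{-d})$, disjoint sets of integers $\Lambda_q\subset[m,n]$, and numbers $\varepsilon_q\ge0$, $q\ge0$, such that*
$$|\Lambda_q|\le4^{q+1}h^{-d}\varepsilon_q,\qquad\sum_{k\in\Lambda_q}\rho(k)\le4^{-q}h^d\varepsilon_q,\qquad\sum_q\varepsilon_q\le2\Omega_n.\tag{3.1}$$
*Moreover, $\rho$ vanishes on the rest of $[m,n]$, and*
$$\Pi_n:=\sum_{k=1}^{m-1}\{P(\mathcal A_0\cap\mathcal A_k)+P(\mathcal A_0)^2\}=o(h^d).\tag{3.2}$$

**Proof.** Since $\Omega_n<N$, there is a least $m\le n$ with $\omega(m)<h^d$. It satisfies $(m-1)h^d\le\Omega_n$, and (3.2) follows from A2.

Let $k_s=2^sm$ for those $s\ge0$ with $k_s\le n$. The intervals $(k_s/2,k_s]$ are disjoint. Each contains at least $k_s/2$ integers, on which $\min(h^d,\omega)\ge\omega(k_s)$. Hence $\sum_sk_s\omega(k_s)\le2\Omega_n$.

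By A3(ii), the sum of $\rho$ over $[k_s,2k_s)$ is at most $k_s\omega(k_s)^2$. Let $\Lambda_q$ be the union of the sets $[k_s,2k_s)\cap[m,n]$ for which $4^{-q-1}h^d<\omega(k_s)\le4^{-q}h^d$. Let $\varepsilon_q$ be the sum of the corresponding $k_s\omega(k_s)$. Then (3.1) holds. □

Fix $t\in\mathbf R$, and put $y_n=\bar\theta_n+t\delta$. Define
$$\psi(z)=K_n(x)\{I(y\le y_n)-\tau\},\qquad D(z)=\big(\min\{1-\|x-x_0\|/h,\ |y-y_n|\}\big)_+,$$
$$\psi_j=\psi\cdot\min\{1,(2^jD-1)_+\}\quad(j\ge0),\qquad\varphi_j=\psi_j-\psi_{j-1}\quad(j\ge1).$$
Since $D\le1$, we have $\psi_0=0$. The cut-off factors increase with $j$, so
$$\sum_{l>j}|\varphi_l|\le|\psi-\psi_j|\le C\,I(x\in B_n).\tag{3.3}$$
In Lemmas 3 and 4, constants may depend on $t$ but not on $n$ or on any layer index.

**Lemma 3.** *There are integers $J=J_n$ with $2^{-J}=o(\delta)$, and functions $G_j\ge0$, with the following properties for $0\le j\le J$. The functions $\psi_j$ and $G_j$ are $C2^j$-Lipschitz, and*
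$$|\psi-\psi_j|\le CG_j,\qquad EG_j(Z_0)\le C2^{-j}h^d.$$

**Proof.** The function $D$ is $1$-Lipschitz. On each of the sets $\{D>0,\,y<y_n\}$ and $\{D>0,\,y>y_n\}$, $\psi$ is bounded and $C$-Lipschitz. This gives the Lipschitz bound for $\psi_j$ when $z,z'$ lie in the same set. Otherwise the segment joining them contains a zero of $D$, so $D(z)+D(z')\le\mathrm{dist}(z,z')$. The bound then follows from $|\psi_j|\le C2^jD$.

Next, there are positive $\kappa_n\to0$ such that, for all $w>0$,
$$P(\|X_0-x_0\|\le2h,\ |Y_0-y_n|\le w)\le Ch^d(w+\kappa_n\delta).\tag{3.4}$$
In case (b) this follows from the local bound on $\partial F/\partial y$. In case (a), the conditional probability of $\{|Y_0-y_n|\le w\}$ given such a value of $X_0$ is at most
$$F(y_n+w|x_0)-F(y_n-2w|x_0)+Ch.$$
By differentiability at $\theta$, the increment is at most $Cw$ for $w\ge\delta$, and at most $3gw+o(\delta)$ uniformly for $w\le\delta$. Also $h=o(\delta)$. This proves (3.4).

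Choose $J$ with $2^{-J-1}<\kappa_n\delta\le2^{-J}$. The function $\psi-\psi_j$ vanishes outside $\mathcal L_j=\{x\in B_n,\ D<2^{1-j}\}$. Put $G_j(z)=(1-2^j\mathrm{dist}(z,\mathcal L_j))_+$. Where $G_j>0$, we have $\|x-x_0\|\le2h$, and one of $|\|x-x_0\|/h-1|$ and $|y-y_n|$ is at most $3\cdot2^{-j}$. The bound on $EG_j$ follows from (3.4) and the local boundedness of $f$. □

The next lemma is the main step. It uses no joint density of the responses.

**Lemma 4.** *For fixed $j_0\ge1$,*
$$\limsup_{n\to\infty}N^{-1}\mathrm{Var}\sum_{i=1}^n(\psi_J-\psi_{j_0})(Z_i)\le C2^{-j_0}.$$

**Proof.** All the $\varphi_j$ are Lipschitz, so lags with $\rho(k)=0$ contribute nothing. For $q\le J$, Lemmas 1–3 give
$$\sum_{k\in\Lambda_q}\{EG_q(Z_0)G_q(Z_k)+(EG_q(Z_0))^2\}\le C|\Lambda_q|4^{-q}h^{2d}+C4^q\sum_{k\in\Lambda_q}\rho(k)\le Ch^d\varepsilon_q.\tag{3.5}$$

*Step 1: single layers.* Put $v_j=h^{-d}\sum_{|k|<n}|\mathrm{Cov}(\varphi_j(Z_0),\varphi_j(Z_k))|$. We claim that
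$$\sum_{j=1}^Jv_j\le C.\tag{3.6}$$
By (3.2) and (3.3), the lags $|k|<m$ contribute at most $C(1+h^{-d}\Pi_n)$ in total. Consider the lags $|k|\in\Lambda_q$. By Lemma 1, the layers $j\le q$ contribute at most $C\sum_{j\le q}4^{j-q}\varepsilon_q$. The layers $q<j\le J$ satisfy $\sum_j|\varphi_j|\le CG_q$, so by (3.5) they contribute at most $C\varepsilon_q$. Summing over $q$ proves (3.6).

*Step 2: decomposition of the variance.* Let $e_{u,v}$ be the sum of the $\varphi_j$ with $u<j\le v$ and $j_0<j\le J$. Then $e:=e_{0,\infty}=\psi_J-\psi_{j_0}$. In the variance, lag $0$ contributes at most $CnEG_{j_0}(Z_0)\le CN2^{-j_0}$. The lags $1\le|k|<m$ contribute at most $Cn\Pi_n=o(N)$.

For the remaining lags, define the symmetric bilinear forms
$$\langle H,H'\rangle_q=N^{-1}\sum_{1\le i,l\le n,\ |i-l|\in\Lambda_q}\mathrm{Cov}(H(Z_i),H'(Z_l)).$$
The function $e_{0,q}$ is $C2^q$-Lipschitz. The function $e_{q,\infty}$ vanishes if $q\ge J$, and is otherwise bounded in modulus by $CG_q$. By Lemma 1 and (3.5),
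$$|\langle e_{0,q},e_{0,q}\rangle_q|+|\langle e_{q,\infty},e_{q,\infty}\rangle_q|\le C\varepsilon_q.\tag{3.7}$$

*Step 3: cross terms.* Let $j\le q<J$ and $p=q+\lfloor(q-j)/2\rfloor$. Split $e_{q,\infty}=e_{q,p}+e_{p,\infty}$. Lemma 1 gives
$$|\langle\varphi_j,e_{q,p}\rangle_q|\le C2^{j+p-2q}\varepsilon_q.$$
The second piece vanishes unless $p<J$, in which case $|e_{p,\infty}|\le CG_p$. For fixed $l$, put
$$S=\sum_{1\le i\le n,\ |i-l|\in\Lambda_q}\{\varphi_j(Z_i)-E\varphi_j(Z_0)\}.$$
Then $ES^2\le2|\Lambda_q|h^dv_j\le C4^q\varepsilon_qv_j$. Also, $|S|$ is $C2^j$-Lipschitz in each $Z_i$. Applying Lemma 1 to $|S|$, we obtain
$$\begin{aligned}|\mathrm{Cov}(S,e_{p,\infty}(Z_l))|&\le CE\{|S|G_p(Z_l)\}\\&\le C(ES^2)^{1/2}EG_p(Z_0)+C|\mathrm{Cov}(|S|,G_p(Z_l))|\\&\le Ch^d\{2^{q-p}(\varepsilon_qv_j)^{1/2}+2^{j+p-2q}\varepsilon_q\}.\end{aligned}$$
Both powers of $2$ in the last line are at most $C2^{-(q-j)/2}$. Summing over $l$ gives
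$$|\langle\varphi_j,e_{q,\infty}\rangle_q|\le C2^{-(q-j)/2}\{(\varepsilon_qv_j)^{1/2}+\varepsilon_q\}.\tag{3.8}$$
By (3.6)–(3.8) and the Cauchy–Schwarz inequality in the pair $(j,q)$,
$$\sum_q|\langle e,e\rangle_q|\le C(\Omega_n+\Omega_n^{1/2})\to0.\qquad\square$$

The following argument is that of [1, Lemma 3], with lags split into near and distant ones as in [5].

**Lemma 5.** *Fix $j_0$. Put $\xi_i=\delta\{\psi_{j_0}(Z_i)-E\psi_{j_0}(Z_0)\}$ and $s_n^2=nE\xi_0^2$. For every real $u$,*
$$E\exp\Big(\mathrm iu\sum_{i=1}^n\xi_i\Big)-\exp(-u^2s_n^2/2)\to0.$$

**Proof.** Let $S_l=\xi_1+\dots+\xi_l$, with $S_l=0$ for $l\le0$. Telescoping gives
$$|Ee^{\mathrm iuS_n}-(Ee^{\mathrm iu\xi_0})^n|\le\sum_{l=1}^n|\mathrm{Cov}(e^{\mathrm iuS_{l-1}},e^{\mathrm iu\xi_l})|.$$
Apply Lemma 1 to real and imaginary parts. With constants now depending on $u$ and $j_0$, (3.1) yields
$$|\mathrm{Cov}(e^{\mathrm iuS_{l-m}},e^{\mathrm iu\xi_l})|\le C\delta^2\sum_{k=m}^n\rho(k)\le C\Omega_n/n.$$
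Since $|\xi_i|\le C\delta\{I(\mathcal A_i)+P(\mathcal A_0)\}$, we also have
$$|\mathrm{Cov}(e^{\mathrm iuS_{l-1}}-e^{\mathrm iuS_{l-m}},e^{\mathrm iu\xi_l})|\le u^2\sum_{k=1}^{m-1}E\{|\xi_{l-k}|(|\xi_l|+E|\xi_l|)\}\le C\delta^2\Pi_n=o(1/n).$$
Finally, $|\xi_0|\le C\delta$ and $s_n^2\le C$, so $(Ee^{\mathrm iu\xi_0})^n=e^{-u^2s_n^2/2}+o(1)$. □

We now construct the processes needed for Theorem 2.

*Cells.* A cell is a union $Q^-\cup Q^+$, where $Q^+=Q^-+v$ and $v$ has nonnegative coordinates. Let $w\in\{2^{-3},2^{-4},\dots\}$, write $x=(x_1,x')$, and put $u(x)=\{x_1+(h^2-\|x'\|^2)^{1/2}\}/h$. We use two kinds of cells with parameters $(h,w)$.

- An *$X$-cell* has $Q^-=\{\|x'\|\le h/2,\ -2w<u(x)\le-w,\ 1/4<y\le1/2\}$, and $v$ is the shift by $3wh$ in $x_1$.
- A *$Y$-cell* has $Q^-=\{h/2<\|x\|\le h,\ -2w<y\le-w\}$, and $v$ is the shift by $3w$ in $y$.

Each cell has volume of order $h^dw$ and lies in $\{h/2<\|x\|<2h\}$. Distinct cells with the same $h$ are disjoint. The function
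$$\xi_h(z)=I(\|x\|\le h)\,\mathrm{sgn}(y)$$
is constant on each half of a cell. From $Q^-$ to $Q^+$ it increases by $\Delta=1$ for an $X$-cell and by $\Delta=2$ for a $Y$-cell.

Take $n_1<n_2<\cdots$ such that $b_j=h_{n_j}$ satisfies
$$b_{j+1}<b_j/4,\qquad n_jb_{j+1}^d\to0.\tag{3.9}$$
*Stage $j$* consists of finitely many cells with $h=b_j$. Take $b_1$ so small that all cells lie in $Q$ and have total volume at most $1/40$. Number the cells $Q_a$, $a\ge1$, stage by stage, with shifts $v_a$. Let $Q_0$ be the rest of $Q$.

*Inputs.* For $i\in\mathbf Z$, take the following mutually independent variables.

- Bernoulli variables $\beta_{a,i}$ with means $q_a=|Q_a|/(1-\sum_{1\le a'<a}|Q_{a'}|)$. Thus $\sum_aq_a\le1/39$. The *label* of $i$ is the least $a$ with $\beta_{a,i}=1$, or $0$ if there is none. It equals $a$ with probability $|Q_a|$.
- $U_i=(U_{a,i})_{a\ge0}$, with $U_{0,i}$ uniform on $Q_0$ and $U_{a,i}$ uniform on $Q_a^-$ for $a\ge1$.
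- $U_i'$, uniform on $Q$.
- *Shocks* $T_{j,i}\in\{-1,0,1\}$, $j\ge0$, taking each nonzero value with probability $\gamma_j<1/2$. The shock $T_{j,i}$ *covers* the times within distance $R_j$ of $i$. We always take $\gamma_0=1/3$ and $R_0=0$.
- Standard normal variables, denoted by $\mathcal N$ with various indices.

Define normal variables $\zeta_{a,i}$ by one of two schemes.

*Scheme I.* Given integers $L_a\ge1$, let $\zeta_{a,i}=L_a^{-1/2}\sum_{l=0}^{L_a-1}\mathcal N_{a,i+l}$. Take $\gamma_j=R_j=0$ for $j\ge1$.

*Scheme II.* Stage $j$ has one $X$-cell and one $Y$-cell, both with $w=1/8$. Positive integers $L_j,M_j$ are given, and $R_j=3L_j$.

A *mark* of stage $j$ is a pair $(a,i)$ with $Q_a$ in that stage and $\beta_{a,i}=1$. It is *free* if at most $M_j$ marks of stage $j$, itself included, have times within $L_j$ of $i$. Join a free $X$-mark at time $i$ to a free $Y$-mark of the same stage at time $l$ whenever $1\le l-i\le L_j$. All degrees are at most $M_j$. Put
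$$\zeta_{a,i}=M_j^{-1/2}\sum_{\text{edges }e\ni(a,i)}\mathcal N_e+\{1-\deg(a,i)/M_j\}^{1/2}\mathcal N_{a,i}.$$
Given $\beta$, these variables are standard normal. Their correlation is $1/M_j$ across an edge and $0$ otherwise. Let $\eta_j$ be the probability that at least $M_j$ marks of stage $j$ have times in $[-2L_j,2L_j]$.

*The process.* Put $s_{a,i}=\mathrm{sgn}\,\zeta_{a,i}$. Let $W_i=U_{a,i}+v_aI(s_{a,i}=1)$ if $i$ has label $a\ge1$, and $W_i=U_{0,i}$ if it has label $0$.

Let $\ell_i=1$ if a shock with value $1$ covers $i$. Otherwise let $\ell_i=-1$ if a shock with value $-1$ covers $i$, and $\ell_i=0$ if not. With $\mathbf 1=(1,\dots,1)^\top$, define
$$Z_i=\begin{cases}W_i,&\ell_i=0,\\U_i'+2\ell_i\mathbf 1,&\ell_i\ne0.\end{cases}$$
Finally, for $a,a'\ge1$, let
$$c_{aa'}(k)=E\{s_{a,0}s_{a',k}\,I(\text{times }0,k\text{ have labels }a,a')\}.$$

**Lemma 6.** *In Scheme II, assume that $\sum_jR_j\gamma_j<\infty$ and $\eta_j\le\gamma_j^2$. In either scheme, $\{Z_i\}$ is regular with $p_0=P(\ell_0=0)$. For $k\ge1$,*
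$$\mathrm{Cov}(Z_0,Z_k)=\frac14P(\ell_0=\ell_k=0)\sum_{a,a'}c_{aa'}(k)v_av_{a'}^\top+4\,\mathrm{Cov}(\ell_0,\ell_k)\mathbf 1\mathbf 1^\top.\tag{3.10}$$

**Proof.** The construction is shift invariant, and $p_0=\prod_{j\ge0}(1-2\gamma_j)^{2R_j+1}>0$. Given $(\beta,U)$, every sign is symmetric, so $W_i$ is uniform on $Q$. Conditioning on the labels and signs at two times shows that the pair densities are at most $4$.

For label $a\ge1$, write $W_i=(U_{a,i}+v_a/2)+v_as_{a,i}/2$. The first terms, taken to be $U_{0,i}$ for label $0$, are i.i.d. The second terms are centred given $(\beta,U)$. Since $EW_i=EU_i'=0$, conditioning on $T$ gives (3.10).

It remains to prove association. Fix finitely many times. Setting all $\beta$'s and shocks beyond a given stage to zero changes the corresponding $Z_i$ with probability tending to zero as that stage increases. Association is preserved by weak limits [9]. We may therefore assume that only finitely many inputs matter.

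Let $H,H'$ be bounded nondecreasing functions of these $Z_i$, and put $\Xi=(\beta,U,T)$. Given $\Xi$, the $Z_i$ are nondecreasing functions of independent real variables, namely the $\mathcal N$'s and the coordinates of the $U_i'$. Hence $\mathrm{Cov}(H,H'|\Xi)\ge0$ by [9]. It suffices to show that $\bar H=E(H|\Xi)$ and $\bar H'=E(H'|\Xi)$ have nonnegative covariance.

We use the standard resampling interpolation (see [3,11]). Regard each $\beta_{a,i}$, $U_i$ and $T_{j,i}$ as one coordinate. Obtain $\Xi^s$ by independently keeping each coordinate with probability $s$ and resampling it otherwise. Differentiating $E\bar H(\Xi)\bar H'(\Xi^s)$ in $s$ gives
$$\mathrm{Cov}(\bar H,\bar H')=\int_0^1\sum_vE\,\mathcal C(v)\,ds.\tag{3.11}$$
Here $\mathcal C(v)$ is the covariance with respect to coordinate $v$ alone, with the other arguments of $\bar H$ frozen at $\Xi$ and those of $\bar H'$ frozen at $\Xi^s$.

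Both functions are nondecreasing in every shock. Let $H_{j,i}\ge0$ be the increase of $\bar H(\Xi)$ as $T_{j,i}$ goes from $-1$ to $1$. Define $H'_{j,i}$ likewise from $\bar H'(\Xi^s)$, and put $P_{j,i}=H_{j,i}H'_{j,i}$. Then
$$\mathcal C(T_{j,i})\ge\gamma_j^2P_{j,i}.\tag{3.12}$$
Monotonicity also gives the following principle, and its analogue for $\bar H'$: if a coordinate has no effect on $\bar H$ when $T_{j,i}=\pm1$, then the oscillation of $\bar H$ in that coordinate is at most $H_{j,i}$.

The coordinate $U_i$ has no effect unless $T_{0,i}=0$, and this event is independent of $P_{0,i}$. Therefore
$$E|\mathcal C(U_i)|\le\tfrac14\cdot\tfrac13\,EP_{0,i}.\tag{3.13}$$
In Scheme I, the same principle gives $|\mathcal C(\beta_{a,i})|\le q_aP_{0,i}$.

In Scheme II, let $Q_a$ belong to stage $j$. Let $\mathcal B$ be the event that, in $\Xi$ or in $\Xi^s$, at least $M_j$ marks of stage $j$ other than $(a,i)$ have times within $2L_j$ of $i$. Then $P(\mathcal B)\le2\eta_j$.

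Off $\mathcal B$, all stage-$j$ marks within $L_j$ of $i$ are free for both values of $\beta_{a,i}$. So changing $\beta_{a,i}$ alters only edges containing $(a,i)$, and leaves the conditional law of $(W_l)_{l\ne i}$ unchanged. Again $|\mathcal C(\beta_{a,i})|\le q_aP_{0,i}$.

In general, the stage-$j$ variables $\beta$ within $2L_j$ of $i$ affect only labels within $2L_j$ of $i$ and edges with an endpoint within $3L_j$ of $i$. They have no effect on $\bar H$ or $\bar H'$ when $T_{j,i}=\pm1$, because then $\ell_l\ne0$ for $|l-i|\le3L_j$. Consequently $|\mathcal C(\beta_{a,i})|\le q_aP_{j,i}$, and $P_{j,i}$ is independent of $\mathcal B$. Thus
$$E|\mathcal C(\beta_{a,i})|\le q_aEP_{0,i}+2q_a\eta_jEP_{j,i}.\tag{3.14}$$
Now $\frac1{12}+\frac1{39}<\frac19=\gamma_0^2$ and $2\eta_j\sum_aq_a\le\gamma_j^2$. By (3.12)–(3.14), the integrand in (3.11) is nonnegative. □

## 4. Proof of Theorem 1

Fix $t$, and put $v=\tau(1-\tau)f(x_0)\int K^2$. In both cases of A1(iii), $F(y_n|x)\to\tau$ uniformly on $B_n$. Hence $h^{-d}E\psi(Z_0)^2\to v$. Moreover,
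$$n\delta E\psi(Z_0)\to tg\,f(x_0)\textstyle\int K.\tag{4.1}$$
In case (a), this follows from $F(y_n|x)-\tau=gt\delta+o(\delta)+O(h)$ on $B_n$, together with $h=o(\delta)$. In case (b), it follows from the definition of $\bar\theta_n$ and from $F(y_n|x)-F(\bar\theta_n|x)=gt\delta+o(\delta)$ on $B_n$.

Write
$$\psi=\psi_{j_0}+(\psi_J-\psi_{j_0})+(\psi-\psi_J),$$
and consider the three corresponding centred sums, multiplied by $\delta$.

By Lemma 3, the third has $L^1$-norm at most $CN^{1/2}2^{-J}\to0$. By Lemma 4, the second has $L^2$-norm at most $C2^{-j_0/2}+o(1)$. The first is covered by Lemma 5. For its variance parameter, Lemma 3 and $E\psi_{j_0}(Z_0)=O(h^d)$ give $|s_n^2-v|\le C2^{-j_0}+o(1)$.

Letting $n\to\infty$ and then $j_0\to\infty$ in the characteristic functions, and using (4.1), we obtain
$$\delta\sum_{i=1}^n\psi(Z_i)\xrightarrow{d}N\Big(tg\,f(x_0){\textstyle\int K},\ v\Big).$$
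The limit has no atom at zero, so the probability that all weights vanish tends to zero. Outside that event, $\theta_n\le y_n$ if and only if $\sum_i\psi(Z_i)\ge0$. Therefore
$$P\{N^{1/2}(\theta_n-\bar\theta_n)\le t\}\to\Phi\Big(tg\,f(x_0){\textstyle\int K}\big/\sqrt v\Big)=\Phi(t/\sigma).\qquad\square$$

## 5. Proof of Theorem 2

At stage $j$, the symbols $n,h,N,\delta$ refer to $n=n_j$, and limits are taken as $j\to\infty$. Put
$$\Psi_y=\sum_{i=1}^nI(\|X_i\|\le h)\{I(Y_i\le y)-\tfrac12\}.$$
If the window is not empty, then $\theta_n\le y$ if and only if $\Psi_y\ge0$. Cells of earlier stages do not meet the window. Cells of later stages have total volume $O(b_{j+1}^d)=o(1/n)$.

We shall use the fact that the signs of two standard normal variables with correlation $\varrho\ge0$ have covariance $(2/\pi)\arcsin\varrho\in[2\varrho/\pi,\varrho]$.

**Proof of (i).** Write $\lambda=\lambda_\nu$. The hypothesis is unaffected by multiplying $\lambda$ by a constant, so it suffices to obtain $r_\nu\le C\lambda$ with $C$ depending only on $d$. The sequence $\lambda$ is positive, since otherwise $\Omega_n=O(h^d)$. Choose $c_0\in(0,1]$ and a subsequence with $\Omega_{n_j}\ge c_0$, sparse enough for (3.9) and for
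$$b_{j+1}^{2d}\le2^{-j}\lambda(n_j).\tag{5.1}$$

*Choice of cells.* At stage $j$, let $n'\le n$ be the least integer with $\sum_{k\le n'}\min\{h^d,\omega(k)\}\ge c_0$. This sum is at most $2$. For $w\in\{2^{-3},2^{-4},\dots\}$, let
$$L(w)=\#\{k\le n':\omega(k)\ge h^dw^2\}.$$
For each $k$, the sum of $h^dw^2$ over those $w$ with $h^dw^2\le\omega(k)$ lies between $\frac1{64}$ and $\frac43$ times $\min\{h^d,\omega(k)\}$. Hence $c_0/64\le\sum_wL(w)h^dw^2\le3$.

The terms with $w\le\kappa\delta$ add up to at most $4\kappa^2/3$. Fix $\kappa>0$ so that this equals $c_0/128$. Keep only those $w>\kappa\delta$ with $L(w)\ge1$. For these,
$$c_0/128\le\sum_wL(w)h^dw^2\le3.\tag{5.2}$$
For each retained $w$, take an $X$-cell if $\nu=1$ and a $Y$-cell if $\nu=3$. Use Scheme I with $L_a=L(w)$.

*Covariances.* The $\ell_i$ are independent. We have $c_{aa'}(k)=0$ for $a\ne a'$, and $0\le c_{aa}(k)\le|Q_a|^2I(k<L_a)$. All shifts lie along one axis. So by (3.10), only $r_\nu$ can be nonzero.

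The inequality $k<L(w)$ implies $k<n$ and $h^dw^2\le\omega(k)$. Stage $j$ therefore contributes to $r_\nu(k)$ at most
$$C\sum_a\|v_a\|^2|Q_a|^2I(k<L_a)\le C\min\{b_j^{2d},\lambda(k)\}\,I(k<n_j).$$
Use the bound $\lambda(k)$ for the first stage with $n_j>k$, and (5.1) for the later ones. This gives $r_\nu(k)\le C\lambda(k)$.

*Failure of (2.2).* Let $\mathcal G$ be generated by the normal inputs. Given $\mathcal G$, the $Z_i$ are independent, and on $Q$ they have densities
$$p_0\Big\{1+\sum_as_{a,i}(I_{Q_a^+}-I_{Q_a^-})\Big\}.$$
Put
$$\mathcal D_j=\frac{p_0\Delta\delta}4\sum_{a\text{ in stage }j}|Q_a|\sum_{i=1}^ns_{a,i}.$$
For $y=\pm\kappa\delta$ and large $j$, the summand of $\Psi_y$ equals $-\xi_h/2$ on the cells of stage $j$. Consequently
$$\delta E(\Psi_y|\mathcal G)=\pm p_0V_d\kappa-\mathcal D_j+o(1),$$
$$\delta^2\mathrm{Var}(\Psi_y|\mathcal G)=\tfrac14p_0V_d+O(\delta|\mathcal D_j|)+o(1).$$

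Since $L_a\le n$, the sum $\sum_is_{a,i}$ has variance of order $nL_a$. Its fourth moment is at most $C(nL_a)^2$, as one sees by splitting it into blocks of length $L_a$ and treating odd and even blocks separately. These sums are centred and independent for different $a$. By (5.2), $c\le E\mathcal D_j^2\le C$ and $E\mathcal D_j^4\le C$. The Paley–Zygmund inequality now gives $P(|\mathcal D_j|\ge c)\ge c$.

Apply the Berry–Esseen theorem conditionally on $\mathcal G$. It shows that $P(\Psi_y=0)\to0$, so empty windows are negligible. It also gives
$$P(-\kappa\delta<\theta_n\le\kappa\delta)=E\,\Gamma(\mathcal D_j)+o(1),$$
where
$$\Gamma(x)=\Phi(\kappa/\sigma-4\sigma x)-\Phi(-\kappa/\sigma-4\sigma x).$$
The function $\Gamma$ is even and strictly decreasing in $|x|$. Hence $\limsup_jE\,\Gamma(\mathcal D_j)<\Gamma(0)$. But (2.2) would make the probability on the left converge to $\Gamma(0)$. □

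**Proof of (ii).** Use Scheme II with
$$\gamma_j=n_j^{-A-1},\qquad M_j=\lceil2(A+1)\log_2n_j\rceil,\qquad L_j=\lfloor c_1M_jb_j^{-d}\rfloor.$$
Choose $c_1>0$ so small that the expected number of stage-$j$ marks in $[-2L_j,2L_j]$ is at most $M_j/6$. Then
$$\eta_j\le(M_j/6)^{M_j}/M_j!\le2^{-M_j}\le\gamma_j^2.$$
We have $L_j=o(n_j)$ and $M_j\asymp\log L_j$. Take $n_1$ large and the subsequence sparse enough that $1\le L_j\le n_j$ and $L_{j+1}\ge2L_j$. Lemma 6 then applies.

*Covariances.* For $k\ge1$, $c_{aa'}(k)$ vanishes unless $Q_a$ and $Q_{a'}$ are the $X$-cell and the $Y$-cell of one stage $j$, and $k\le L_j$. In that case
$$c_{aa'}(k)\asymp b_j^{2d}/M_j.\tag{5.3}$$
For the lower bound, condition on the two labels. The two marks are free unless at least $M_j-3$ marks occur at other times in $[-2L_j,2L_j]$. By Markov's inequality, this has probability at most $1/2$.

Thus the first term of (3.10) contributes only to $\mathrm{Cov}(X_{01},Y_k)$. Its contribution is at most
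$$C\sum_{j:L_j\ge k}\frac{b_j^{2d+1}}{M_j}\le C\sum_{j:L_j\ge k}L_j^{-2-1/d}M_j^{1+1/d}=O\big(k^{-2-1/d}(\log k)^{1+1/d}\big).$$
Deleting the shocks of all stages with $2R_j\ge k$ makes $\ell_0$ and $\ell_k$ independent. It changes them with probability at most $C\sum_{j:6L_j\ge k}L_j\gamma_j=O(k^{-A})$. So the second term of (3.10) is $O(k^{-A})$, and the stated covariance bounds follow.

*Moments of the score.* Put
$$\xi(z)=\xi_h(z)I(\|x\|\ge2b_{j+1}),\qquad S=\sum_{i=1}^n\xi(Z_i)=\sum_{i=1}^nI(\ell_i=0)\xi(W_i).$$
The function $\xi$ vanishes on the cells of all other stages, and $E\xi(W_0)=0$. The computation leading to (3.10) gives $E\xi(W_0)\xi(W_k)=c_{aa'}(k)/2$, where $a,a'$ index the $X$-cell and the $Y$-cell of stage $j$. Also $P(\ell_0=\ell_k=0)\ge p_0^2$. By (5.3),
$$\delta^2ES^2\ge p_0V_d+o(1)+cL_jh^d/M_j,$$
and therefore
$$\liminf_j\delta^2ES^2>p_0V_d.\tag{5.4}$$

The variable $\xi(W_i)$ depends only on inputs within distance $2L_j$ of $i$. Split $S$ into blocks of length $4L_j$. Given $T$, the block sums are centred, the odd ones are independent, and so are the even ones. By (5.3), each has conditional variance at most $CM_j$.

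Each block sum is also bounded in modulus by the number of its times that have a stage-$j$ label or whose $U_{0,i}$ lies over the window. This is a binomial variable with mean $O(M_j)$, so the conditional fourth moment is at most $CM_j^4$. Since $n/L_j\asymp N/M_j$ and $N=n^{1-\alpha d}$, Rosenthal's inequality gives
$$ES^4\le C(NM_j^3+N^2)\le CN^2.\tag{5.5}$$

*Failure of (2.2).* Fix $t$. For large $j$, the strip $\{\|x\|\le h,\ y\text{ between }0\text{ and }t\delta\}$ meets no cell. Given $T$, the number of observations in it is binomial, with $\sum_{i\le n}I(\ell_i=0)$ trials and success probability $V_dh^d|t|\delta$. By the ergodic theorem, the number of trials is asymptotic to $np_0$.

It follows that the window is nonempty with probability tending to one. By (3.9), it also follows that
$$\delta\Psi_{t\delta}=-\tfrac12\delta S+p_0V_dt+o_P(1).$$
If (2.2) held, this relation for all $t$ would give
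$$\delta S\xrightarrow{d}N(0,4p_0^2V_d^2\sigma^2)=N(0,p_0V_d).$$
By (5.5) we would then have $\delta^2ES^2\to p_0V_d$, which contradicts (5.4). □

## References

[1] J.-M. Bardet, P. Doukhan, G. Lang, N. Ragache, Dependent Lindeberg central limit theorem and some applications, ESAIM Probab. Stat. 12 (2008) 154–172.

[2] A. Bulinski, A. Shashkin, Limit Theorems for Associated Random Fields and Related Systems, World Scientific, 2007.

[3] S. Chatterjee, Superconcentration and Related Topics, Springer, 2014.

[4] J. Chen, L. Zhang, D. Li, Spatial local M-estimation under association, Metrika 67 (2008) 11–29.

[5] C. Coulon-Prieur, P. Doukhan, A triangular central limit theorem under a new weak dependence condition, Statist. Probab. Lett. 47 (2000) 61–68.

[6] H. Daoudi, B. Mechab, Asymptotic normality of the kernel estimate of the conditional distribution function for quasi-associated data, Pak. J. Stat. Oper. Res. 15 (2019).

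[7] V.P. Demichev, An optimal estimate for the covariance of indicator functions of associated random variables, Theory Probab. Appl. 58 (2014) 675–683.

[8] L. Douge, The Bahadur representation of sample quantiles for associated sequences, arXiv:2206.05995, 2022.

[9] J.D. Esary, F. Proschan, D.W. Walkup, Association of random variables, with applications, Ann. Math. Statist. 38 (1967) 1466–1474.

[10] K. Joag-Dev, F. Proschan, Negative association of random variables with applications, Ann. Statist. 11 (1983) 286–295.

[11] G. Kalai, N. Keller, E. Mossel, On the correlation of increasing families, arXiv:1511.04600, 2015.

[12] R. Koenker, G. Bassett, Regression quantiles, Econometrica 46 (1978) 33–50.

[13] M.R. Leadbetter, G. Lindgren, H. Rootzén, Extremes and Related Properties of Random Sequences and Processes, Springer, 1983.

[14] Z. Lin, D. Li, Asymptotic normality for $L_1$-norm kernel estimator of conditional median under association dependence, J. Multivariate Anal. 98 (2007) 1214–1230.

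[15] E. Masry, Local polynomial fitting under association, J. Multivariate Anal. 86 (2003) 330–359.

[16] Q.-M. Shao, H. Yu, Weak convergence for weighted empirical processes of dependent sequences, Ann. Probab. 24 (1996) 2098–2127.

[17] Y. Zhou, H. Liang, Asymptotic normality for $L_1$ norm kernel estimator of conditional median under $\alpha$-mixing dependence, J. Multivariate Anal. 73 (2000) 136–154.
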